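\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Pco}{\mathcal{P}^{\mathrm{co}}}
\newcommand{\Lco}{\mathcal{L}^{\mathrm{co}}_\theta}
\newcommand{\uP}{\overline{P}}
\newcommand{\lP}{\underline{P}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Bayes' Theorem for Upper Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a 2023 paper, Caprio, Sale, H\"ullermeier and Lee bound the posterior probability of an event when neither the prior nor the likelihood is known precisely, and state that the bound is sharp if the upper prior is concave. We give a short, self-contained proof of their theorem. The extremal prior is a minimal concave set function, and its additivity follows from the symmetry of the concavity inequality in its two arguments. The proof uses no topology on the parameter space, no reduction to finite spaces, and no theory of the Choquet integral. We also make explicit what sharpness requires of the set of likelihoods, and show that the closedness hypotheses of the theorem can be removed.
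\end{abstract}

\section{Introduction}\label{intro}

An agent who entertains many priors and many likelihoods obtains many posteriors from Bayes' rule. How large can the posterior probability of an event $A$ be? An upper bound comes from making the unnormalized mass of $A$ as large as possible and, separately, that of $A^c$ as small as possible. The difficulty is to show that the two can be done at once.

For a single likelihood, \citet{wasserman} show that this is possible when the priors form the weakly compact core of a concave upper probability; conditioning on an event was treated earlier by \citet{walley81}. Theorem 1 of \citet{caprio} extends the formula to sets of likelihoods. Its proof relies on two lemmas of Wasserman and Kadane and on approximation by upper semicontinuous functions. We know of no later proof.

A more direct route is offered by a classical fact: a concave capacity dominates a finitely additive probability that agrees with it on any prescribed chain of events. This goes back to \citet{choquet}, \citet{edmonds}, \citet{shapley} and \citet{delbaen}; see also \citet{marinacci} and \citet[Section 5.2]{lovasz}. The fact carries the difficulty of the theorem, so we prove it. The usual arguments either run the greedy algorithm on finite subalgebras and pass to a limit, or establish the subadditivity of the Choquet integral and apply the Hahn--Banach theorem. \citet{hattori} uses measure extension instead, for continuous capacities on $\sigma$-algebras generated by a chain.

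Our argument needs none of these constructions. Its closest predecessor is the note of \citet{jia}, from which we take the idea of a minimal concave set function and the transformation \eqref{transform} below. They prove that minimal concave capacities are additive. They treat chains separately, on finite algebras, by iterating the transformation first over the chain and then over the other events, while tracking an invariant subfield. We impose the chain constraint \emph{before} minimizing. A single implication, used twice, then handles an arbitrary chain on an arbitrary measurable space. The rest of the proof is elementary integration.

Section \ref{prelim} fixes the setting, and Section \ref{result} states the results. Section \ref{concl} concludes, and all proofs are in Section \ref{proofs}.

\section{Bayes' Theorem for Upper Probabilities}

\subsection{Preliminaries}\label{prelim}

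Let $(\Theta,\F)$ be a measurable space and $\mathcal{P}$ a nonempty set of countably additive probabilities on it. Its \emph{upper} and \emph{lower probabilities} are $\uP(E)=\sup_{P\in\mathcal{P}}P(E)$ and $\lP(E)=1-\uP(E^c)$. The \emph{core} $\Pco$ consists of all countably additive probabilities $P\le\uP$. It is convex and contains $\mathcal{P}$, so its upper probability is again $\uP$.

The weak$^\star$ topology is that of setwise convergence. As in \citet[Remark 1]{caprio}, \emph{weak$^\star$-closed} means closed among the finitely additive probabilities. These form a closed subset of $[0,1]^\F$, so a weak$^\star$-closed core is compact.

The \emph{gap} of a set function $w:\F\to\mathbb{R}$ is
\[
G_w(E,B):=w(E)+w(B)-w(E\cup B)-w(E\cap B),
\]
and $w$ is \emph{concave}, or \emph{$2$-alternating}, if $G_w\ge0$. The gap is symmetric in $E$ and $B$, and it vanishes when one of them contains the other. A \emph{chain} is a family of events that is totally ordered by inclusion.

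We turn to the likelihoods. For each $\theta$, the possible distributions of the data form the core $\Lco$ of an upper probability on the sample space, and they have densities with respect to a $\sigma$-finite measure $\nu$. Let $K_\theta\subset[0,\infty)$ be the set of values of these densities at the observation $y$. Since $\Lco$ is convex, $K_\theta$ is an interval. A likelihood selects one distribution for each $\theta$, and is required to be bounded and measurable:
\begin{equation}\label{lik}
\mathscr{L}:=\{L:\Theta\to[0,\infty)\text{ bounded and measurable} : L(\theta)\in K_\theta\text{ for all }\theta\}.
\end{equation}
This set is taken to be nonempty, and its pointwise supremum and infimum are denoted by $\overline{L}$ and $\underline{L}$. The \emph{upper posterior} is
\[
\uP_y(A):=\sup\left\{\frac{\int_A L\dd P}{\int_\Theta L\dd P} : P\in\Pco,\ L\in\mathscr{L},\ \int_\Theta L\dd P>0\right\}.
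\]

\begin{remark}\label{reading}
We have spelled out two conventions that \citet{caprio} leave implicit. First, evaluating densities at a point requires a choice of versions. We take the density of a mixture to be the mixture of the densities, as is automatic for mass functions and for continuous densities on the support of $\nu$. Second, the selections for different values of $\theta$ are made separately. Those authors rely on this when they assert, in the proof of their Lemma 2, that $\overline{L}\mathbf{1}_A+\underline{L}\mathbf{1}_{A^c}\in\mathscr{L}$.

We do not assume that membership. Our proof also applies, without either convention, to any set of bounded, non-negative, measurable functions for which it holds.
\end{remark}

Some freedom to select separately is indispensable for sharpness.

\begin{example}[Coupled likelihoods]\label{coupled}
Let $\Theta=\{0,1\}$ carry only the uniform prior, and let $A=\{1\}$. We observe a success in a Bernoulli trial whose success probability lies in $K_0=K_1=[1/3,2/3]$. Both bounds in Theorem \ref{main} below equal $2/3$, and they are attained by $L(0)=1/3$, $L(1)=2/3$. If only the constant functions in \eqref{lik} were allowed, the likelihoods would still form a compact convex set containing $\overline{L}$ and $\underline{L}$, but every posterior would give $A$ probability $1/2$.
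\end{example}

The example also shows that the likelihood must be chosen with care in the proof: estimate (8) of \citet{caprio}, which is asserted for every $L\in\mathscr{L}$, fails for $L\equiv1/3$.

\subsection{The Theorem and the Chain Lemma}\label{result}

Fix $A\in\F$, and write $f:=\overline{L}\mathbf{1}_A$ and $g:=\underline{L}\mathbf{1}_{A^c}$. Put
\begin{align*}
a&:=\sup_{P\in\Pco}\int_\Theta f\dd P, & a'&:=\int_0^\infty\uP(f>t)\dd t,\\
b&:=\inf_{P\in\Pco}\int_\Theta g\dd P, & b'&:=\int_0^\infty\lP(g>t)\dd t.
\end{align*}
Thus $a'$ and $b'$ are Choquet integrals, and $a+b$ and $a'+b'$ are the constants $\mathbf{c}$ and $\mathbf{c}'$ of \citet{caprio}. The ratios below are \emph{well defined} if $f$ and $g$ are measurable and both denominators are positive and finite.

\begin{theorem}[Bayes' theorem for upper probabilities; \citealp{caprio}]\label{main}
Let $\Pco$ be weak$^\star$-closed. For every $A\in\F$ for which the ratios are well defined,
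\begin{equation}\label{bounds}
\uP_y(A)\le\frac{a}{a+b}\le\frac{a'}{a'+b'}.
\end{equation}
If $\uP$ is concave, both inequalities are equalities.
\end{theorem}

The original also assumes that $\Lco$ is weak$^\star$-closed and that the priors have a common dominating measure. We need neither. For a single likelihood, the proof gives the formula of \citet{wasserman} together with an extremal prior.

\begin{corollary}\label{precise}
In the setting of Theorem \ref{main}, if $\uP$ is concave and $\mathscr{L}$ is a singleton, then some prior in $\Pco$ gives $A$ posterior probability $a'/(a'+b')$.
\end{corollary}

Concavity enters the proof of Theorem \ref{main} only through the classical fact discussed in Section \ref{intro}.

\begin{lemma}[Chain lemma]\label{chain}
Let $u:\F\to[0,1]$ be concave, with $u(\emptyset)=0$ and $u(\Theta)=1$, and let $\Ch\subset\F$ be a chain. There is a finitely additive probability $Q\le u$ with $Q=u$ on $\Ch$.
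\end{lemma}

The same lemma disposes of the remaining topological hypothesis. This extension is not used in the proof of Theorem \ref{main}.

\begin{proposition}[Closedness is unnecessary]\label{noclosed}
Theorem \ref{main} remains true if $\Pco$ is not weak$^\star$-closed.
\end{proposition}

The extension matters for $\varepsilon$-contaminated classes on the real line with $\varepsilon>0$. For these, $\uP((n,\infty))\ge\varepsilon$ for all $n$, so by \eqref{dini} below the core is not weak$^\star$-closed.

\section{Conclusion}\label{concl}

The level sets that determine the numerator and the denominator of Bayes' rule form a single chain, with $A$ in the middle. A minimal concave set function below the upper prior that agrees with it on this chain is additive, and so it optimizes both terms at once. This is why the bounds are sharp. When the likelihoods are coupled across parameter values, the bounds remain valid, but Example \ref{coupled} shows that the upper and lower likelihoods no longer determine the upper posterior.

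\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The bounds.} For $P\in\Pco$ we have $\lP\le P\le\uP$, so
\begin{equation}\label{layers}
\int_\Theta f\dd P=\int_0^\infty P(f>t)\dd t\le a',
\qquad
\int_\Theta g\dd P=\int_0^\infty P(g>t)\dd t\ge b'.
\end{equation}
Hence $\int_A L\dd P\le a\le a'$ and $\int_{A^c}L\dd P\ge b\ge b'$ for all $L\in\mathscr{L}$. Since $x/(x+z)$ is nondecreasing in $x\ge0$ and nonincreasing in $z\ge0$, \eqref{bounds} follows.

\emph{The prior.} Let $\uP$ be concave. For all $s,t\ge0$,
\[
\{f>t\}\subset A\subset\{g\le s\},
\]
so the events $\{f>t\}$ and $\{g\le s\}$ together form a chain $\Ch$. Lemma \ref{chain}, proved below, gives a finitely additive probability $Q\le\uP$ with $Q=\uP$ on $\Ch$. If $E_n\downarrow\emptyset$, the continuous functions $P\mapsto P(E_n)$ decrease to $0$ on the compact set $\Pco$. By Dini's theorem they do so uniformly, and therefore
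\begin{equation}\label{dini}
Q(E_n)\le\uP(E_n)\to0.
\end{equation}
Thus $Q$ is countably additive and lies in $\Pco$ (a standard step; compare \citealp{schmeidler}). For $t\ge0$ we have $Q(f>t)=\uP(f>t)$ and $Q(g>t)=1-\uP(g\le t)=\lP(g>t)$. So \eqref{layers} holds with equality for $Q$:
\[
\int_\Theta f\dd Q=a',\qquad\int_\Theta g\dd Q=b'.
\]

\emph{The likelihood.} Let $L^*:=f+g$, which is the upper likelihood on $A$ and the lower likelihood on $A^c$, as for the intervals of measures of \citet{derobertis}. The pair $(Q,L^*)$ gives $A$ posterior probability $a'/(a'+b')$. If $L^*\in\mathscr{L}$ we are done; in particular, Corollary \ref{precise} holds.

In general, fix $L_0\in\mathscr{L}$ and set
\[
L_k:=L_0+\left(1-\tfrac1k\right)\min\{L^*-L_0,\,k\},\qquad k\ge1.
\]
Each $L_k$ is bounded and measurable, and $L_k(\theta)$ either equals $L_0(\theta)$ or lies strictly between $L_0(\theta)$ and $L^*(\theta)$. Since $L^*(\theta)$ is the supremum or infimum of a subset of the interval $K_\theta$, we get $L_k\in\mathscr{L}$. Moreover, $L_k\to L^*$ pointwise, and $0\le L_k\le L_0+L^*$, which is $Q$-integrable. By dominated convergence,
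\begin{equation}\label{limit}
\uP_y(A)\ge\lim_{k\to\infty}\frac{\int_A L_k\dd Q}{\int_\Theta L_k\dd Q}=\frac{\int_\Theta f\dd Q}{\int_\Theta(f+g)\dd Q}.
\end{equation}
The right side is $a'/(a'+b')$, so equality holds throughout \eqref{bounds}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{chain}]
Add $\emptyset$ and $\Theta$ to $\Ch$. Let $\mathcal{W}$ be the set of concave $w:\F\to\mathbb{R}$ such that $w\le u$, with equality on $\Ch$. It contains $u$, and its members are non-negative, because $w(E)\ge1-w(E^c)\ge1-u(E^c)$. The conditions defining $\mathcal{W}$ pass to pointwise limits, so $\mathcal{W}$ contains the infimum of each of its nonempty totally ordered subsets. By Zorn's lemma it has a minimal element $Q$. Write $G:=G_Q$.

For fixed $B\in\F$, the set function
\begin{equation}\label{transform}
E\longmapsto Q(E)-G(E,B)=Q(E\cup B)+Q(E\cap B)-Q(B)
\end{equation}
is at most $Q$. It is concave, because $E\mapsto E\cup B$ and $E\mapsto E\cap B$ preserve unions and intersections. If it agrees with $Q$ on $\Ch$, it belongs to $\mathcal{W}$, and so equals $Q$ by minimality. In other words,
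\begin{equation}\label{key}
G(\cdot,B)=0\text{ on }\Ch\quad\Longrightarrow\quad G(\cdot,B)=0\text{ on }\F.
\end{equation}
Since $\Ch$ is a chain, $G$ vanishes on $\Ch\times\Ch$. By \eqref{key} it vanishes on $\F\times\Ch$, by symmetry on $\Ch\times\F$, and by \eqref{key} again on $\F\times\F$. As $Q(\emptyset)=0$ and $Q(\Theta)=1$, this makes $Q$ a finitely additive probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{noclosed}]
Closedness was used only in \eqref{dini}. So \eqref{bounds} still holds, and \eqref{limit} holds for every $Q\in\Pco$ with $\int_\Theta(f+g)\dd Q>0$. For concave $\uP$, it therefore suffices to find $Q_n\in\Pco$ with $\int_\Theta f\dd Q_n\to a'$ and $\int_\Theta g\dd Q_n\to b'$.

Let $\Ch$ be the chain in the proof of Theorem \ref{main}, and $\Ch_0$ its countable subfamily with rational levels $s,t$. Choose $P_1,P_2,\ldots\in\Pco$ such that $\sup_iP_i(C)=\uP(C)$ for all $C\in\Ch_0$. Put $m_n:=P_1+\dots+P_n$, and form the convolution familiar from polymatroid theory \citep{edmonds,lovasz},
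\[
u_n(E):=\inf_{F\in\F,\,F\subset E}\big[\uP(F)+m_n(E\setminus F)\big]
=m_n(E)+\inf_{F\in\F,\,F\subset E}(\uP-m_n)(F).
\]
The first expression gives $\max_{i\le n}P_i\le u_n\le\min\{\uP,m_n\}$. The second shows that $u_n$ is concave: $m_n$ is additive, $\uP-m_n$ is concave, and $F\subset E$, $F'\subset E'$ imply $F\cup F'\subset E\cup E'$ and $F\cap F'\subset E\cap E'$.

Lemma \ref{chain} gives a finitely additive probability $Q_n\le u_n$ with equality on $\Ch$. Since $Q_n\le m_n$, it is countably additive, and so lies in $\Pco$. On $\Ch$ we have $\max_{i\le n}P_i\le Q_n\le\uP$. Hence
\[
Q_n(f>t)\to\uP(f>t),\qquad Q_n(g>t)\to\lP(g>t)
\]
for rational $t\ge0$. All these functions of $t$ are monotone, so the convergence extends to the continuity points of the right sides, and thus holds almost everywhere. The first sequence is dominated by the integrable function $\uP(f>t)$. The second is dominated by the indicator of $[0,\sup g]$, and $g\le L_0$ is bounded. Integrating over $t$ gives the required limits.
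\end{proof}

\end{document}
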